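# Model selection by resampling penalization with heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arlot proved that resampling penalties select among regressograms with a leading constant close to one, when the data are bounded. We show that, under a bound on the conditional variance, his oracle inequality holds as soon as the two largest errors are not too large. This gives its exact worst-case confidence level under a moment of order $p\ge2$, for any polynomial family of models. When the cells are localized, the same algorithm remains optimal with infinite variance, down to a moment threshold at which every estimator fails. For a Lipschitz function of $d$ variables, this threshold is $(d+2)/(d+1)$. With a symmetric scale model for the noise, a first moment is enough.

## 1 Introduction

A model selection procedure is asymptotically optimal when the loss of its output is equivalent to the smallest loss among the candidates. In heteroscedastic regression, this requires a penalty that learns the local noise level. Arlot [2] built such penalties from Efron's resampling heuristics. For histogram models and bounded data, his Theorem 1 gives a pathwise oracle inequality with constant almost one and probability $1-O(n^{-2})$.

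The journal version [3] also covers some unbounded noises, such as sub-Gaussian ones, but needs moments of all orders. Navarro and Saumard [13] treat $V$-fold penalties for more general linear models, with bounded data. For Mallows' criterion and cross-validation, the classical arguments of Li [11] and Andrews [1] use moments of order $4k$ and a condition $\sum_m r_m^{-k}\to0$, where $r_m/n$ is the risk of model $m$. The number of moments then grows with the size of the family. Baraud [4] needs fewer moments, but his leading constant does not tend to one. It is also known that large errors can slow down least-squares estimators [9, 12], and that conditions on local envelopes limit this effect [10].

In this article, we find how many moments resampling penalization needs, without modifying it. Assume that the risks are at least of order $n^{\rho-1}$, in the sense of (Ao) below.

- For any polynomial family and $p\ge2$, the oracle inequality fails with probability $O(n^{2-p}+n^{1-p\rho})$. This result (Theorem 1) contains Theorem 1 of [2].
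- For localized families, $p>2/(1+\rho)$ suffices, so that the variance may be infinite (Theorem 2).
- For regular histograms and a symmetric scale model, $p=1$ suffices (Theorem 3).

Theorem 4 shows that the first two statements are sharp. The key point is that the penalty follows the *realized* squared errors. The loss contains the same quantity, so that it never has to be compared with its expectation.

## 2 The model selection algorithm

We observe i.i.d. pairs $(X_i,Y_i)\in\mathcal X\times\mathbb R$ with
$$Y_i=s(X_i)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid X_i]=0 .$$
The loss of a predictor is $\ell(s,t)=\mathbb E(t(X)-s(X))^2$.

Each $m\in\mathcal M_n$ is a partition $(I_\lambda)_\lambda$ of $\mathcal X$ into $D_m$ cells. The cell $I_\lambda$ has probability $p_\lambda$ and contains $N_\lambda$ data points, with mean response $\bar Y_\lambda$. We write $i\in\lambda$, or $\lambda=\lambda(i)$, when $X_i\in I_\lambda$. The regressogram is $\hat s_m=\sum_\lambda\bar Y_\lambda\mathbf 1_{I_\lambda}$. As in [2], its loss is infinite if a cell is empty. With $s_m$ the $L^2$ projection of $s$ on the model, let
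$$b_m=s-s_m,\qquad B_m=\ell(s,s_m),\qquad r_m=nB_m+D_m .$$

Let $W\in[0,\infty)^n$ be an integrable exchangeable vector, independent of the data. Denote by $W_\lambda$ the mean weight in $I_\lambda$, and by $\bar Y_\lambda^W$ the weighted mean response.

**Algorithm 1 (Arlot [2]).**

1. Keep the *admissible* models, those with $\min_\lambda N_\lambda\ge a_n$.
2. For each of them, compute
$$\operatorname{pen}(m)=C\sum_\lambda\frac{N_\lambda}{n}\,\mathbb E_W\big[(1+W_\lambda)(\bar Y^W_\lambda-\bar Y_\lambda)^2\mid W_\lambda>0\big].$$
3. Select an admissible $\hat m$ minimizing $n^{-1}\sum_i(Y_i-\hat s_m(X_i))^2+\operatorname{pen}(m)$.

If no model is admissible, the output is $0$. We study the ratio
$$R_n=\frac{\ell(s,\hat s_{\hat m})}{\inf_{m\in\mathcal M_n}\ell(s,\hat s_m)} .$$

The penalty has a closed form [2, 3]. Given $W_\lambda$, the variables $W_i/W_\lambda-1$, $i\in\lambda$, are exchangeable and sum to zero. Their covariance is thus $-1/(N_\lambda-1)$ times their variance, which gives
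$$\operatorname{pen}(m)=\frac2n\sum_\lambda\kappa(N_\lambda)\hat\sigma_\lambda^2,\qquad \hat\sigma^2_\lambda=\frac1{N_\lambda-1}\sum_{i\in\lambda}(Y_i-\bar Y_\lambda)^2 .\tag{1}$$
Here $\kappa(N_\lambda)=\frac C2\mathbb E_W[(1+W_\lambda)(W_i/W_\lambda-1)^2\mid W_\lambda>0]$ for $i\in\lambda$.

We call the algorithm *calibrated* if $\kappa(N)\to1$ uniformly over $a_n\le N\le n$. This holds for the classical weights with a suitable $C$ [3, Sect. 3.4]. For instance, leave-one-out weights with $C=n-1$ give $\kappa(N)=\frac12+\frac{(n-1)N}{2n(N-1)}$.

The following assumptions are in force throughout, for constants $0<c\le1\le A$, $\rho\in(0,1)$ and $1/2<\eta\le\eta'$.

- **(Pc)** Polynomial family: $\operatorname{Card}(\mathcal M_n)\le An^A$.
- **(Pw)** Weights: $\eta\le\kappa(N)\le\eta'$ for $a_n\le N\le n$.
- **(Pt)** Threshold: $\ln n\le a_n\le A\ln n$.
- **(As)** Bounded signal: $\|s\|_\infty\le A$.
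- **(An′)** Non-degenerate noise: $\mathbb P(|\varepsilon-t|\ge c\mid X)\ge c$ for all $t\in\mathbb R$, a.s.
- **(Ar)** Lower regularity: $\min_\lambda p_\lambda\ge c/D_m$ for all $m$.
- **(Ao)** Size of the risks: $r_m\ge cn^\rho$ for all $m$, and some $m_0$ satisfies $B_{m_0}+D_{m_0}n^{\rho-1}\le A(\ln n)^{-5}$.

Our leading constant is that of [2]:
$$K=\frac{\max(1,2\eta'-1)}{\min(1,2\eta-1)} .$$

## 3 The histogram regression case

In the proofs, $n$ is large and $k>0$ is fixed but arbitrary. "With high probability" (w.h.p.) means with probability $1-O(n^{-k})$, simultaneously for all models. The symbols $\lesssim$, $O$ and $o$ may depend on $k$ and on the constants in the assumptions, but not on $m$. We discard the models with $D_m>n$, which have an empty cell. A model is *moderate* if $D_m\le n(\ln n)^{-2}$.

Besides the Bernstein and Chernoff bounds, we use three classical inequalities for independent variables $\xi_i$ and $q\ge2$.

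- Rosenthal [14]: $\mathbb E|\sum\xi_i|^q\le C_q(v^q+\sum\mathbb E|\xi_i|^q)$. Here $v=(\sum\mathbb E\xi_i^2)^{1/2}$ for centered variables, and $v=\sum\mathbb E\xi_i$ for non-negative ones.
- Fuk–Nagaev [8]: for centered variables and $t,l>0$,
$$\mathbb P\Big(\big|\textstyle\sum\xi_i\big|\ge t,\ \max|\xi_i|\le t/l\Big)\le2\Big(3l\,t^{-2}\sum\mathbb E\xi_i^2\Big)^l .$$
- Bonami [5]: a polynomial $f$ of degree at most two in independent random signs satisfies $\|f\|_q\le(q-1)\|f\|_2$.

For a given model, let $H$ be the orthogonal projection of $\mathbb R^n$ that averages within cells. Let $\Delta$ be its diagonal and $G=H-\Delta$. With $|\cdot|$ the Euclidean norm, we have $|Hx|^2=V(x)+U(x)$, where
$$V(x)=\sum_i\frac{x_i^2}{N_{\lambda(i)}},\qquad U(x)=\langle x,Gx\rangle=\sum_\lambda\frac1{N_\lambda}\sum_{i\ne i'\in\lambda}x_ix_{i'} .$$
We write $V_m=V(\varepsilon)$, $U_m=U(\varepsilon)$ and $b=(b_m(X_i))_i$.

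The first lemma reduces the control of $U_m$ to that of large errors sharing a cell. It requires no second moment.

**Lemma 1.** *Fix a partition of $\{1,\dots,n\}$ into cells of size at least $N$, independent centered variables $\varepsilon_i$, and $T>0$. Put $z_i=\varepsilon_i\mathbf 1_{|\varepsilon_i|>T}$, $\mu=\mathbb Ez$ and $\nu=\sum_i\mathbb P(|\varepsilon_i|>T)$. Let $u\ge\max_i\mathbb E[\varepsilon_i^2\wedge T^2]$ and*
$$\Xi=T^2/N+u(1+\nu)+|\mu|^2 .$$
*For $\theta,\gamma,k>0$ and $n\ge n_0(\theta,\gamma,k)$, with probability at least $1-n^{-k}$,*
$$|U(\varepsilon)|\le2|U(z)|+\theta V(\varepsilon)+n^\gamma\,\Xi .$$

*Proof.* Assume $\theta\le1/2$. Write $\xi\prec a$ if $\|\xi\|_q\le C_{q,\gamma'}n^{\gamma'}a$ for all $q\ge2$ and $\gamma'>0$. This relation is stable under products. By Markov's inequality, it implies $|\xi|\le n^{\gamma/4}a$ with probability $1-O(n^{-k-1})$. By Rosenthal's inequality with $q$ large, a sum of at most $n$ independent terms, each $\prec a$, is $\prec v+a$.

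1. *Small errors.* The variables $e_i=\varepsilon_i-z_i+\mu_i$ are centered, bounded by $2T$, and have variance at most $u$. Let $S_\lambda=\sum_{i\in\lambda}e_i$ and $w_\lambda=u+T^2/N_\lambda\le\Xi$. Both $S_\lambda^2/N_\lambda$ and $\sum_{i\in\lambda}e_i^2/N_\lambda$ are $\prec w_\lambda$.

   Put $\bar V=\mathbb EV(e)$. The contributions of the cells to $U(e)$ are independent and centered, with total variance at most $2u\bar V$. Also, $\operatorname{Var}V(e)\le4T^2\bar V/N$. Hence
$$|U(e)|+|V(e)-\bar V|\prec(\Xi\bar V)^{1/2}+\Xi .$$
With the required probability, the left side is thus at most $\theta\bar V+C_\theta n^{\gamma/2}\Xi$. This implies $\bar V\le2V(e)+2C_\theta n^{\gamma/2}\Xi$. Since $V(e)\le2V(\varepsilon)+2|\mu|^2$, we get
$$|U(e)|\le4\theta V(\varepsilon)+C'_\theta n^{\gamma/2}\Xi .$$

2. *Cross term.* By Cauchy–Schwarz, $\langle e,Gz\rangle^2\le V(\varepsilon)\sum_\lambda\Psi_\lambda$, where
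$$\Psi_\lambda=N_\lambda^{-1}\sum_{i\in\lambda}\mathbf 1_{|\varepsilon_i|>T}\,(S_\lambda-e_i)^2 .$$
Let $N_\lambda^+$ count the errors exceeding $T$ in absolute value in the cell, and let $\nu_\lambda=\mathbb EN_\lambda^+\le N_\lambda u/T^2$. As $S_\lambda-e_i$ is independent of $\varepsilon_i$, we have $\mathbb E\Psi_\lambda\le u\nu_\lambda$. Moreover,
$$\Psi_\lambda\le2N_\lambda^+(S_\lambda^2+4T^2)/N_\lambda\prec(1+\nu_\lambda)w_\lambda\le2\Xi .$$
The $\Psi_\lambda$ are independent, so that $\sum_\lambda\Psi_\lambda\prec\Xi$. With the required probability, $2|\langle e,Gz\rangle|\le\theta V(\varepsilon)+n^{\gamma/4}\Xi/\theta$.

3. *Centering.* We have $\|G\|\le1$ and $|G\varepsilon|\le|H\varepsilon|+|\Delta\varepsilon|\le2(V(\varepsilon)+|U(\varepsilon)|)^{1/2}$. Therefore
$$|U(\varepsilon+\mu)-U(\varepsilon)|\le\theta\big(V(\varepsilon)+|U(\varepsilon)|\big)+(1+4/\theta)|\mu|^2 .$$

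Finally, $U(\varepsilon+\mu)=U(e)+2\langle e,Gz\rangle+U(z)$. We add the three bounds, absorb $\theta|U(\varepsilon)|$ in the left side, and replace $\theta$ by $\theta/12$. ∎

We next compare the loss with the following quantity, which $\hat m$ minimizes:
$$\operatorname{crit}(m)=\sum_i(Y_i-\hat s_m(X_i))^2+n\operatorname{pen}(m)-|\varepsilon|^2 .$$

**Lemma 2.** *There is an event $\Omega$ of high probability, depending only on the $X_i$, on which the following holds.*

*Every admissible model satisfies $n/D_m\lesssim np_\lambda\lesssim N_\lambda\lesssim np_\lambda+\ln n$ and $|b|^2=nB_m+o(r_m)$. Whatever the vector $\varepsilon$, there is $\kappa_m\in[\eta,\eta']$ such that*
$$\operatorname{crit}(m)=nB_m+2\langle b,\varepsilon\rangle+(2\kappa_m-1)V_m-U_m+o(\Gamma_m),\tag{2}$$
*where $\Gamma_m=r_m+V_m+|U_m|$.*

*Every moderate model is admissible, and satisfies $N_\lambda=(1+o(1))np_\lambda$ and*
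$$n\ell(s,\hat s_m)=nB_m+V_m+U_m+o(\Gamma_m).\tag{3}$$

*Proof.* Bernstein's inequality and (Pc) give, w.h.p.,
$$|N_\lambda-np_\lambda|\lesssim\sqrt{np_\lambda\ln n}+\ln n,\qquad\big||b|^2-nB_m\big|\lesssim\sqrt{nB_m\ln n}+\ln n .$$
With (Ar), (Pt) and (Ao), this proves the claims on $N_\lambda$, $|b|^2$ and admissibility.

Given the cells of $m$ in which the $X_i$ fall, the coordinates of $b$ are independent, centered and bounded by $2A$. We apply Lemma 1 to them, with $T=2A$ and $\gamma=\rho/2$. W.h.p., for admissible $m$,
$$V(b)+|Hb|^2\lesssim|b|^2/a_n+n^{\rho/2}=o(r_m).$$
By Cauchy–Schwarz, $|H(b+\varepsilon)|^2=V_m+U_m+o(\Gamma_m)$ and $V(b+\varepsilon)=V_m+o(\Gamma_m)$.

The residual sum of squares equals $|b+\varepsilon|^2-|H(b+\varepsilon)|^2$, and
$$\sum_\lambda\hat\sigma_\lambda^2=\big(1+O(a_n^{-1})\big)V(b+\varepsilon)+O\big(a_n^{-1}|H(b+\varepsilon)|^2\big).$$
Hence (1) gives (2). For moderate $m$, we have $n\ell(s,\hat s_m)=nB_m+(1+o(1))|H(b+\varepsilon)|^2$, which gives (3). ∎

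The same random term $V_m$ appears in (2) and (3). Only the other terms have to be controlled.

**Lemma 3.** *Let $\theta>0$ be small enough. W.h.p., the conditions*
$$|\langle b,\varepsilon\rangle|+|U_m|\lesssim\theta\,(r_m+V_m)\quad\text{for every admissible }m,\tag{4}$$
$$|\varepsilon|^2\lesssim n^{1+\rho}\tag{5}$$
*imply $R_n\le K+O(\theta)+o(1)$. If all the models are moderate, (5) is not needed.*

*Proof.* We work given the $X_i$, on $\Omega$. Put $Z_m=nB_m+V_m$.

1. By (An′), $\sum_i\mathbf 1_{|\varepsilon_i|\ge c}/N_{\lambda(i)}$ has mean at least $cD_m$. Chernoff's bound gives $V_m\gtrsim D_m$ w.h.p. when $D_m\ge(\ln n)^2$. Otherwise $D_m=o(r_m)$. Thus $Z_m\asymp r_m+V_m$ for all admissible $m$.

2. Let $m$ be non-moderate, with no empty cell. At least $D_m/2$ of its cells satisfy $N_\lambda\le2n/D_m\le2(\ln n)^2$. The events $\{|\sum_{i\in\lambda}(b_i+\varepsilon_i)|\ge c\}$ are independent. Each has probability at least $c$, by (An′) applied to one error given the others. W.h.p., the event thus occurs in at least $cD_m/4$ of these cells. By (Ar), $\ell(s,\hat s_m)\gtrsim(\ln n)^{-4}$.

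3. By (2), (4) and step 1, $Z_{\hat m}\le(K+O(\theta)+o(1))Z_m$ for every admissible $m$. By (3), $n\ell(s,\hat s_m)=(1+O(\theta)+o(1))Z_m$ for every moderate $m$. It remains to check that $\hat m$ and the minimizer of the loss are moderate.

4. The model $m_0$ is moderate. By (5), $Z_{m_0}\lesssim nB_{m_0}+D_{m_0}n^\rho\lesssim n(\ln n)^{-5}$. As $D_{\hat m}\lesssim Z_{\hat m}\lesssim Z_{m_0}$, the model $\hat m$ is moderate. As $\ell(s,\hat s_{m_0})\lesssim(\ln n)^{-5}$, step 2 shows that the minimizer of the loss is moderate too. ∎

## 4 Main results

We begin with arbitrary polynomial families. Let $\varepsilon_{(1)}\ge\varepsilon_{(2)}$ be the two largest of the $|\varepsilon_i|$.

**Theorem 1.** *Assume that $\mathbb E[\varepsilon^2\mid X]\le A^2$ a.s. For all $\theta,k>0$, there are $\delta,L>0$, depending only on $\theta$, $k$ and the constants in the assumptions, such that*
$$\mathbb P\big(R_n>K+\theta,\ \ \varepsilon_{(1)}\le\delta n^\rho,\ \ \varepsilon_{(2)}\le\delta\sqrt n\big)\le Ln^{-k}.\tag{6}$$
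*Assume moreover that $\mathbb E|\varepsilon|^p\le A^p$ for some $p\ge2$, and let $\pi_n=n^{2-p}+n^{1-p\rho}$. Then, with $L$ also depending on $p$,*
$$\ell(s,\hat s_{\hat m})\le(K+\theta)\inf_{m\in\mathcal M_n}\ell(s,\hat s_m)\quad\text{with probability at least }1-L\pi_n.\tag{7}$$
*If $p>2$, we also have*
$$\mathbb E\,\ell(s,\hat s_{\hat m})\le(K+\theta)\,\mathbb E\Big[\inf_{m\in\mathcal M_n}\ell(s,\hat s_m)\Big]+L\pi_n^{1-2/p}.\tag{8}$$

*Proof.* We work given the $X_i$, on $\Omega$. We check that, w.h.p., the two inequalities on $\varepsilon_{(1)}$ and $\varepsilon_{(2)}$ imply (4) and (5). No implicit constant depends on $\delta\le1$. Put $\gamma=\rho/16$ and $T=n^{1/2-\gamma}$, and call an error *large* if $|\varepsilon_i|>T$.

1. *Truncation.* In Lemma 1, we take $u=A^2$. We have $\nu\lesssim n^{2\gamma}$, $|\mu|^2\le nA^4/T^2\lesssim n^{2\gamma}$ and $T^2/N\lesssim n^{-2\gamma}D_m$. Hence $n^\gamma\Xi=o(r_m)$ and, w.h.p.,
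$$|U_m|\le2|U(z)|+\theta V_m+o(r_m).$$
By Bernstein's inequality, there are w.h.p. at most $n^{3\gamma}$ large errors.

2. *Large errors rarely share a small cell.* Call a cell small if $N_\lambda\le n^{1-\rho/2}$. Over the small cells, $\max\nu_\lambda\lesssim n^{-3\rho/8}$ and $\sum\nu_\lambda^2\lesssim n^{-\rho/4}$. Let $l$ be an integer. The probability that some small cell has $N^+_\lambda\ge l$ is at most $\sum\nu_\lambda^l$. The probability that $l$ small cells have $N_\lambda^+\ge2$ is at most $(\sum\nu_\lambda^2)^l$.

   For a large enough constant $l$, both are $O(n^{-k-A})$. Separating the small cells from the others, we get w.h.p.
$$\sum_{\lambda:\,N^+_\lambda\ge2}\frac{(N_\lambda^+)^2}{N_\lambda}\lesssim\frac{l^3D_m}n+n^{6\gamma+\rho/2-1}\lesssim\frac{r_m}n .$$

3. *Quadratic term.* Let $z_\lambda^*=\max_{i\in\lambda}|z_i|$. The other errors of the cell are at most $\delta\sqrt n$ in absolute value. Hence
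$$\sum_{i\ne i'\in\lambda}|z_iz_{i'}|\le2z_\lambda^*N_\lambda^+\delta\sqrt n+(N_\lambda^+)^2\delta^2n\le\delta(z^*_\lambda)^2+2\delta n(N_\lambda^+)^2 .$$
Only the cells with $N_\lambda^+\ge2$ contribute to $U(z)$. By step 2, $|U(z)|\lesssim\delta(V_m+r_m)$.

4. *Linear term.* The variables $b_i\varepsilon_i$ are independent and centered, with total variance at most $A^2|b|^2\lesssim r_m$. For $t=\theta r_m$, the Fuk–Nagaev bound is at most $C_{\theta,l}\,n^{-\rho l}$. We take $l\ge(k+A)/\rho$. Since $|b_i\varepsilon_i|\le2A\delta r_m/c$, the condition $\max_i|b_i\varepsilon_i|\le t/l$ holds when $\delta\le c\theta/(2Al)$. With steps 1 and 3, this proves (4).

5. *Norm of the noise.* Bernstein's inequality gives $\sum_i(\varepsilon_i^2\wedge T^2)\lesssim n$ w.h.p. Then $|\varepsilon|^2\lesssim n^{2\rho}+n^{1+3\gamma}+n$, which implies (5).

Lemma 3, used with a smaller $\theta$, yields (6). Inequality (7) follows from (6) with $k\ge p$, since
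$$\mathbb P(\varepsilon_{(1)}>\delta n^\rho)\le(A/\delta)^pn^{1-p\rho},\qquad\mathbb P(\varepsilon_{(2)}>\delta\sqrt n)\le(A/\delta)^{2p}n^{2-p}.$$

For (8), note that $\ell(s,\hat s_{\hat m})\lesssim1+|\varepsilon|^2$ always. On $\Omega$, this improves to $1+|\varepsilon|^2/n$, because $np_\lambda\lesssim N_\lambda$. The $L^{p/2}$ norm of $|\varepsilon|^2/n$ is at most $A^2$. By Hölder's inequality, the event where (7) fails contributes $O(\pi_n^{1-2/p}+n^{1-k(1-2/p)})$ to the risk. We conclude by taking $k$ large. ∎

Theorem 1 contains Theorem 1 of [2], whose assumptions imply ours:

- Its condition on $C$ is (Pw), and its threshold satisfies (Pt).
- Its lower bound $B_m\gtrsim D_m^{-\beta_1}$ gives $r_m\gtrsim n^\rho$ with $\rho=1/(1+\beta_1)$.
- Its richness assumption and its upper bound on the bias provide $m_0$, of dimension about $n^{(1-\rho)/2}$.
- If $|Y|\le A$ and $\mathbb E[\varepsilon^2\mid X]\ge\sigma_{\min}^2$, then (An′) holds. For $|t|>3A$, we have $|\varepsilon-t|>A$. Otherwise, $\sigma_{\min}^2\le\sigma_{\min}^2/4+25A^2\,\mathbb P(|\varepsilon-t|\ge\sigma_{\min}/2\mid X)$.

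Both conclusions of [2] then follow from (7) and (8) with $p$ large.

The confidence level $1-O(n^{-2})$ is already reached for $p=\max(4,3/\rho)$, whatever the degree of the polynomial in (Pc). For a fixed law, $p=\max(2,1/\rho)$ is enough for a calibrated algorithm to satisfy $R_n\to1$ a.s. Indeed, $\varepsilon_{(1)}=o(n^{1/p})$ a.s., and the Borel–Cantelli lemma applies to (6).

We now allow the variance to be infinite. Write $x\sim_jx'$ if $x$ and $x'$ share a cell in some model with $2^j\le D_m<2^{j+1}$. Assumption (Ae) below is an envelope condition, in the spirit of [10].

**Theorem 2.** *Let $2/(1+\rho)<p\le2$. Assume that $\mathbb E[|\varepsilon|^p\mid X]\le A^p$ a.s., and that the following hold.*

- **(Al)** *Localized cells: $\mathbb P(X\sim_jx)\le A2^{-j}$ for all $j$ and $x$.*
- **(Ae)** *Envelope: $F=\max_m|b_m|/\sqrt{r_m/n}$ satisfies $\mathbb EF(X)^2\le A(\ln n)^A$.*

*There is $a=a(p,\rho)>0$ such that, for every $\theta>0$,*
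$$\mathbb P(R_n>K+\theta)\le Ln^{-a},$$
*where $L$ depends only on $\theta$ and the constants in the assumptions.*

*Proof.* Put $\alpha=2/p-1<\rho$, and choose $\gamma>0$ with $\alpha+8\gamma<\rho$. We check (4) and (5) outside an event of probability $O(n^{-\gamma/2})$.

1. *Truncation levels.* By (An′) and continuity, some $T_*$ solves $n\,\mathbb E[(\varepsilon/T_*)^2\wedge1]=n^{2\gamma}$. The moment condition gives $T_*\le An^{1/p}$. By Chernoff's bound, w.h.p.,
$$|\varepsilon|^2\ge n^{2\gamma}T_*^2/2,\qquad\sum_i\mathbb P(|\varepsilon_i|>T_*\mid X_i)\le2n^{2\gamma}.$$
An admissible model has $D_m\le n/\ln n$, and (Al) gives $p_\lambda\le2A/D_m$. Thus $N_\lambda\asymp n/D_m$ on $\Omega$, so that $V_m\gtrsim n^{2\gamma}T_*^2D_m/n$. For $2^j\le D_m<2^{j+1}$, we use the level
$$T_j=\max\big\{T_*,\ n^{3\gamma}(n2^{-j})^{1/p}\big\}.$$

2. *Truncation.* We apply Lemma 1 given the $X_i$, with $u=A^pT_j^{2-p}\lesssim n^{\alpha+3\gamma}$ and $\nu\le2n^{2\gamma}$. Hölder's inequality gives $|\mu_i|\le A\,\mathbb P(|\varepsilon_i|>T_j\mid X_i)^{1-1/p}$. By concavity,
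$$|\mu|^2\le A^2n(\nu/n)^{2-2/p}\lesssim n^{\alpha+2\gamma}.$$
By step 1, $T_j^2/N\lesssim n^{-2\gamma}V_m+n^{\alpha+6\gamma}$. Hence $n^\gamma\Xi=o(r_m+V_m)$.

3. *No cell contains two large errors.* Consider the pairs $i\ne i'$ with $X_i\sim_jX_{i'}$ and $|\varepsilon_i|,|\varepsilon_{i'}|>T_j$. Their expected number is at most
$$n^2\,\mathbb P(|\varepsilon|>T_*)\cdot A2^{-j}\cdot A^pT_j^{-p}\lesssim n^{2\gamma-3\gamma p}\le n^{-\gamma}.$$
There are $O(\ln n)$ values of $j$. With probability $1-O(n^{-\gamma}\ln n)$, we thus have $U(z)=0$ for every model.

4. *Linear term.* Put $\xi_i=\varepsilon_iF(X_i)$ and $T'=n^{1/p+\gamma}$. Then
$$\langle b,\varepsilon\rangle=\sqrt{r_m/n}\,\sum_i\xi_if_m(X_i)\quad\text{with }|f_m|\le1,$$
and the summands are centered. By (Ae), $\mathbb E|\xi_i|^p\lesssim(\ln n)^A$. Hence $\max|\xi_i|\le T'$ with probability $1-O(n^{-\gamma/2})$.

   The sum $\sum_i\xi_if_m(X_i)\mathbf 1_{|\xi_i|\le T'}$ has mean at most $nT'^{\,1-p}\mathbb E|\xi_1|^p=o(T')$ in absolute value. Its variance is at most $nT'^{\,2-p}\mathbb E|\xi_1|^p=o(T'^2)$. By Bernstein's inequality, it is $O(T'\ln n)$ w.h.p. Therefore
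$$|\langle b,\varepsilon\rangle|\lesssim\sqrt{r_m\,n^{\alpha+2\gamma}}\,\ln n=o(r_m).$$

5. *Norm of the noise.* By Markov's inequality, $|\varepsilon|^2\le(\sum_i|\varepsilon_i|^p)^{2/p}\le n^{2(1+\gamma)/p}\le n^{1+\rho}$ with probability $1-O(n^{-\gamma})$.

Lemma 3 concludes the proof. ∎

The main example is the following *regular setting*. The design has a density between $c$ and $A$ on $[0,1]^d$, and $s$ is Lipschitz and non-constant. The models are the partitions into $g^d\le n(\ln n)^{-2}$ equal cubes. Then
$$\|b_m\|_\infty^2\lesssim g^{-2}\lesssim B_m .\tag{9}$$
For the second bound, let $x$ be a point of differentiability of $s$. The variance of $s$ under the uniform law on the cube containing $x$, multiplied by $g^2$, tends to $|\nabla s(x)|^2/12$. Fatou's lemma gives $\liminf g^2B_m>0$, and each $B_m$ is positive by continuity of $s$.

It follows that (Ar), (Ao), (Al) and (Ae) hold with $\rho=d/(d+2)$. Resampling penalization is thus optimal as soon as $p>(d+2)/(d+1)$, that is $p>3/2$ on the line.

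Under symmetry, it is enough that the regression function exists. The proof conditions on the absolute values of the errors, as Efron [7] did for Student's statistic.

**Theorem 3.** *In the regular setting, consider a fixed law with $\varepsilon=\sigma(X)\xi$ and $c\le\sigma\le A$. Assume that $\xi$ is symmetric, independent of $X$, and that $0<\mathbb E|\xi|<\infty$. Then $\mathbb P(R_n>K+\theta)\to0$ for every $\theta>0$.*

*Proof.* Symmetry implies (An′), with a smaller $c$ if needed. All the models are moderate, so that we only check (4). Let $Q=\sum_i\xi_i^2$. On $\Omega$, we have $V_m\asymp D_mQ/n$. Fix an integer $j_0$.

1. Let $Q_j=\sum_{i\ne i'}\xi_i^2\xi_{i'}^2\mathbf 1_{X_i\sim_jX_{i'}}$. By (Al), $\mathbb E[Q_j\mid\xi_1,\dots,\xi_n]\lesssim2^{-j}Q^2$. With probability $1-O(2^{-j_0/2})$, we thus have $Q_j\le2^{-j/2}Q^2$ for all $j\ge j_0$.

2. Condition on the $X_i$ and the $|\xi_i|$. This fixes $V_m$ and leaves independent signs. For $2^j\le D_m<2^{j+1}$ with $j\ge j_0$, step 1 and (9) give
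$$\mathbb EU_m^2\lesssim(D_m/n)^2Q_j\lesssim D_m^{-1/2}V_m^2,\qquad\mathbb E\langle b,\varepsilon\rangle^2\lesssim B_mQ\lesssim r_mV_m/D_m .$$
By Bonami's inequality with $q=8$, (4) fails for $m$ with probability $O(\theta^{-8}D_m^{-2})$. The dimensions are distinct, so that these probabilities sum to $O(\theta^{-8}2^{-j_0})$.

3. The finitely many partitions with $D_m<2^{j_0}$ have $r_m$ of order $n$. By the law of large numbers, $\langle b,\varepsilon\rangle$ and $V_m+U_m$ are $o(n)$ in probability. So is $V_m$, because $Q\le\max_i|\xi_i|\sum_i|\xi_i|=o(n^2)$ in probability.

We apply Lemma 3, and let $n$ and then $j_0$ tend to infinity. ∎

## 5 Optimality of the moment conditions

Theorems 1 and 2 are uniform over the laws satisfying their assumptions. We show that they are sharp in this uniform sense; the laws below depend on $n$. The first construction exploits a single large error, like the lower bounds of [9, 12]. The last one adapts the two-point argument for heavy-tailed means of [6].

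**Theorem 4.** *Fix $\rho\in(0,1)$, $p\ge1$ and $K_0>1$. There are constants $c,c',A>0$ such that the following holds for $n$ large.*

*(i) Let $p\ge2$ and let the algorithm be calibrated. For some law and some family satisfying the assumptions of (7),*
$$\mathbb P(R_n\ge K_0)\ge c'\min(1,\pi_n).$$

*(ii) Let $p\le2/(1+\rho)$. There are a family and two laws, satisfying all the other assumptions of Theorem 2, such that any estimator $\hat s$ satisfies, under one of these laws,*
$$\mathbb P\Big(\ell(s,\hat s)\ge K_0\inf_{m\in\mathcal M_n}\ell(s,\hat s_m)\Big)\ge1/10 .$$

*Proof.* Put $\beta=1/\rho-1$, and let $M\ge1$ be a large constant. Let $X$ be uniform on the unit square, and let $\varphi_j=\pm1$ encode the $j$-th binary digit of its first coordinate. Define
$$s^\circ=(2^\beta-1)^{1/2}\sum_{j\ge1}2^{-\beta j/2}\varphi_j .$$
The partition of *level* $j$, into $2^j\le n$ equal vertical bands, has bias $2^{-\beta j}$. These partitions satisfy (Ar) and (Ao).

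We also cut the square into $n$ equal horizontal *strips*. Moving one or two strips into a given cell preserves (Ar) and changes the bias by $O(1/n)$. Finally, let $\zeta_i$ be independent random signs. Adding $\zeta$ to an independent noise ensures (An′).

1. *Noise for (i).* Take $\varepsilon=\zeta+z$, with $X$, $\zeta$ and $z$ independent. Each $z_i$ equals $h$ or $-h$ with probability $\tau/2$ each, and $0$ otherwise, where $\tau=\min(1/n,h^{-p})$. Then $\|\varepsilon_i\|_p\le2$.

   We have $V(\zeta)=D_m$. By the Bonami and Bernstein inequalities, w.h.p.,
$$|U(\zeta)|+|\langle b,\zeta\rangle|=o(r_m),\qquad\Big|\sum_{i\in\lambda}\zeta_i\Big|\lesssim\sqrt{N_\lambda\ln n}.$$
   Condition on a vector $z$ with at most two non-zero coordinates. If $V(z)\lesssim r_m$, the cross terms between $\zeta$ and $z$ in $V_m$ and $U_m$ are $O(\sqrt{r_m\ln n})=o(r_m)$. Then (2) and (3) become
$$\begin{aligned}\operatorname{crit}(m)&=r_m+2\langle b,z\rangle+V(z)-U(z)+o(r_m),\\ n\ell(s,\hat s_m)&=r_m+V(z)+U(z)+o(r_m),\end{aligned}\tag{10}$$
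for admissible and moderate models respectively.

2. *One large error.* Let $X$ be uniform on three disjoint squares. Take $s=s^\circ$ on the first, and $s=\pm1$ on the two others, denoted $I_\pm$. Complete each level with the cells $I_-$ and $I_+$. Choose $J$ with $Mn^\rho\le2^J<2Mn^\rho$. Add the $n$ models obtained from level $J$ by moving one strip of $I_-$ into $I_+$. Take $h=Mn^\rho$.

   With probability $\gtrsim n\tau\asymp\min(1,n^{1-p\rho})$, exactly one $z_i$ is non-zero, it equals $h$, $X_i\in I_-$, and the events of step 1 hold. In every model, the cell of $X_i$ then contains $\gtrsim n$ points. Thus $V(z)\lesssim n^{2\rho-1}=o(r_m)$ and $U(z)=0$.

   Let $m'$ be the model that moves the strip of $X_i$. We have $b_{m'}(X_i)=-2+o(1)$, while $b_m(X_i)=0$ for $m\ne m'$. By (10),
$$\operatorname{crit}(m')\le(2M+1-4M+o(1))\,n^\rho<0,$$
and the criterion of every other admissible model is positive. Hence $\hat m=m'$, whose loss is at least $(M-o(1))n^{\rho-1}$. The level with $n^\rho\le2^j<2n^\rho$ has loss at most $3n^{\rho-1}$. Therefore $R_n\ge M/4$.

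   This proves (i) when $n^{1-p\rho}\ge n^{2-p}$, in particular when $\rho\le1/2$.

3. *Two large errors.* Let $\rho>1/2$ and return to a single square. From now on, choose $J$ with $n^\rho\le2^J<2n^\rho$. Add the models obtained from level $J$ by moving one or two strips into its first cell. Take $h=M\sqrt n$.

   With probability $\gtrsim(n\tau)^2\asymp n^{2-p}$, exactly two $z_i$ are non-zero, both equal $h$, and the events of step 1 hold. Then $\langle b,z\rangle=O(\sqrt n)=o(r_m)$ and $0\le U(z)\le V(z)\lesssim D_m$. One of the added models puts the two points in the same cell. For it, $U(z)=V(z)$, so that its criterion is at most $4n^\rho$.

   By (10), $r_{\hat m}\le5n^\rho$. Hence $\hat m$ is moderate and $D_{\hat m}\ge5^{-1/\beta}n^\rho$. For moderate models, $V(z)=(2+o(1))M^2D_m$. It follows that
$$n\ell(s,\hat s_{\hat m})\ge5^{-1/\beta}M^2n^\rho .$$
   A level of dimension about $M^{-2\rho}n^\rho$ has $n\ell(s,\hat s_m)\le C_\rho M^{2-2\rho}n^\rho$. Thus $R_n\ge K_0$ for $M$ large, which completes (i).

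4. *Proof of (ii).* By Jensen's inequality, we may take $p=2/(1+\rho)$. Keep only the levels. Then (Al) holds, and so does (Ae), since $\mathbb EF^2\le\operatorname{Card}(\mathcal M_n)$. Let $t=Mn^{(\rho-1)/2}$, and let $\omega$ be an independent Bernoulli variable with parameter $1/n$. Consider the laws
$$P_0:\ Y=s^\circ(X)+t\varphi_J(X)+\zeta,\qquad P_1:\ Y=s^\circ(X)+t\varphi_J(X)(1-n\omega)+\zeta .$$
   Their regression functions are $\tilde s=s^\circ+t\varphi_J$ and $s^\circ$. Their errors have conditional $L^p$ norm at most $1+2M$. The bias of $\tilde s$ at level $j$ lies between $2^{-\beta j}$ and $2\cdot2^{-\beta j}+2t^2$, so that (Ao) holds for both laws. Moreover,
$$P_1^{\otimes n}\ge(1-1/n)^nP_0^{\otimes n}\ge\tfrac14P_0^{\otimes n}.$$

   Apply (10) under $P_0$, with $z=0$. W.h.p., the regressogram of level $J$ has loss at most $4n^{\rho-1}$ for $\tilde s$. At level $J-1$, the functions $\tilde s$ and $s^\circ$ have the same projection. The regressogram of that level thus has loss at most $(2^\beta+2)n^{\rho-1}$ for $s^\circ$.

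   By the triangle inequality, one of the events $\{\ell(\tilde s,\hat s)\ge t^2/4\}$ and $\{\ell(s^\circ,\hat s)\ge t^2/4\}$ has $P_0^{\otimes n}$-probability at least $1/2$. For $M$ large, the ratio of losses then exceeds $K_0$ with probability at least $1/8-o(1)$, under $P_0$ or under $P_1$. ∎

Step 4 also applies in the regular setting, with a uniform design. Take $s^\circ(x)=x_1$, and replace $\varphi_J$ by $\sin(2\pi gx_1)\mathbf 1_{x_1>1/2}$, with $g$ even and of order $n^{1/(d+2)}$. Both regression functions are $O(M)$-Lipschitz and equal $x_1$ on half of the cube, so that (9) holds uniformly in $n$. They are at distance $t/2$. The grid with $g$ cells per side for $s^\circ$, and the one with $\lceil M^{2/(d+2)}g\rceil$ cells per side for $\tilde s$, have losses at most $C_dM^{2\rho-2}t^2$. The same conclusion follows, so that no estimator improves on the threshold $(d+2)/(d+1)$.

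For localized families, calibrated resampling penalization is therefore uniformly optimal for exactly the values of $p$ for which some estimator is. It uses neither $p$ nor $\rho$. Our proofs rely on the independence of the cells, and they do not cover the more general linear models of [13].
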